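# CENTRAL LIMIT THEOREM ON PATH SPACE FOR GENETIC PARTICLE SYSTEMS, UNIFORMLY IN THE TIME HORIZON

Claude

*Autonomous unpublished manuscript*

Del Moral and Guionnet proved that the empirical measure of the $N$ trajectories of a genetic particle system has Gaussian fluctuations on a fixed time interval $[0,T]$. We remove the restriction on $T$. We assume, uniformly in time, that the potentials are bounded above and below, and that the mutation kernels have a common minorant with respect to which their densities are bounded in $L^2$. When centered at its mean, the empirical measure then satisfies a central limit theorem for arbitrary functions of the whole infinite trajectory, with an explicit variance depending on $N$. Under a fourth moment bound, the error in a smooth metric is $O(N^{-1/2})$. For bounded functions, the original centering remains valid when $T=o(N)$ and the original covariance when $T=o(N^2)$. Both ranges are optimal for nondegenerate signals.

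## 1. Introduction.

1.1. *Background and motivations.* A particle filter approximates the conditional laws of a signal by a population of $N$ particles which undergo selection and mutation. Del Moral and Guionnet [7] proved a central limit theorem for the empirical measure of the trajectories of these particles on a fixed interval $[0,T]$. Following Shiga and Tanaka [16], they identified the limit of the density of the whole system with respect to a product measure. That limit involves a Hilbert–Schmidt norm which grows with $T$. Filters are run for long times, so it is natural to ask whether the theorem deteriorates with $T$, or only its proof.

The path-space theorem is developed further, at a fixed horizon, in [9] and [5, Chapter 9]. For time marginals and ancestral lines at a fixed time, there are central limit theorems with unbounded weights [4, 12] and a Berry–Esseen theorem [11].

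Several results allow the time to grow. They include propagation of chaos with increasing horizons [10], a lognormal limit for the normalizing constant when $T$ is proportional to $N$ [1], and bounds on the largest marginal error up to time $T$ [6]. For interacting diffusions, time-uniform fluctuation estimates for the marginals are proved in [2, 3]. To our knowledge, no central limit theorem was known for general functions of a trajectory of unbounded length.

The method closest to ours is that of Karjalainen, Lee, Singh and Vihola [15]. Under strong mixing, they show that the particle system forgets its initial state in $O(\log N)$ steps. Like them, we use the overlap of the $N$-fold products of two laws at distance $O(N^{-1/2})$. We combine it with the weighted seminorms of Hairer and Mattingly [14], and with the stability argument of [8]. The new point is an expansion of the conditional expectations of an arbitrary path functional, with remainders that are square summable in time.

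1.2. *Description of the model and statement of the results.* Let $E$ be a Polish space, $\eta_0$ a probability measure on $E$, $K_n$ Markov kernels and $G_n$ positive measurable functions, $n\ge1$. Set

$$\Phi_n(\nu)=\frac{1}{\nu(G_n)}\int\nu(dx)\,G_n(x)K_n(x,\cdot),\qquad \eta_n=\Phi_n(\eta_{n-1}).\tag{1}$$

In filtering, $K_n$ is the transition of the signal and $G_n$ is proportional to the likelihood of the $n$th observation.

For $z\in E^N$ put $m(z)=N^{-1}\sum_i\delta_{z^i}$. Let $\mathcal F_n=\sigma(\xi_0,\dots,\xi_n)$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{n-1}$, the particles $\xi_n^1,\dots,\xi_n^N$ are independent with common law $\mu_n$, where

$$\mu_0=\eta_0,\qquad \mu_n=\Phi_n(m(\xi_{n-1})).$$

As in [7], the $i$th trajectory is $\xi^i=(\xi_n^i)_{n\ge0}$; it is not an ancestral line. Let $P_N$ be its law on $E^{\mathbb N}$, and let $\eta=\bigotimes_{n\geq0}\eta_n$. A function on $E^{\mathbb N}$ has *horizon* $T$ if it depends only on $x_0,\dots,x_T$. We study the two fields

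$$W_N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\xi^i)-\eta(\varphi)\big),\qquad \overline W_N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\xi^i)-P_N(\varphi)\big).\tag{2}$$

The following hypothesis is in force throughout.

**(H)** There are constants $a,b\ge1$, positive measures $\lambda_n$ and measurable functions $k_n$ such that, for all $n\ge1$ and $x\in E$,

$$1\le G_n\le a,\qquad K_n(x,dy)=k_n(x,y)\lambda_n(dy),\qquad k_n\ge1,\qquad \int k_n(x,y)^2\lambda_n(dy)\le b^2 .$$

On a fixed time interval, (H) is weaker than the hypotheses of [7] (see Example 1). It allows noncompact state spaces and unbounded densities.

Theorem 3.1 of [7] states that, for a fixed $\varphi\in L^2(\eta)$ of finite horizon, $W_N(\varphi)$ converges in law to a centered Gaussian variable with variance $\sigma^2(\varphi)=\|(I-A)^{-1}(\varphi-\eta(\varphi))\|^2_{L^2(\eta)}$. The operator $A$ is recalled in Section 3.1.

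Let $Z$ be a standard normal variable, and set

$$\operatorname{dist}(X,Y)=\sup\big\{|\mathbb Eh(X)-\mathbb Eh(Y)|:\ h\in C^3(\mathbb R),\ \|h^{(k)}\|_\infty\le1\text{ for }0\le k\le3\big\}.$$

This distance metrizes convergence in law. For measurable $\varphi$ of horizon $T$ with $|\varphi|\le1$, our results give

$$\begin{aligned}
\operatorname{dist}\big(\overline W_N(\varphi),\sigma_N(\varphi)Z\big)&\le CN^{-1/2}\qquad\text{for every }T\le\infty,\\
\operatorname{dist}\big(\overline W_N(\varphi),\sigma(\varphi)Z\big)&\le C(T+1)^{1/4}N^{-1/2},\\
\operatorname{dist}\big(W_N(\varphi),\sigma(\varphi)Z\big)&\le C(T+1)^{1/2}N^{-1/2}.
\end{aligned}$$

Here $C$ depends only on $a$ and $b$, and $\sigma_N$ is the analogue of $\sigma$ for the law $P_N$. For unbounded functions, Lindeberg's condition under $P_N$ suffices for the asymptotic normality of $\overline W_N$, whatever the horizon.

Section 2 contains the stability estimates. The main theorem is stated and proved in Section 3. Section 4 determines how long the centering and covariance of [7] remain valid. Examples are given in Section 5.

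## 2. Stability of the filter and of its particle approximation.

2.1. *General notations.* The letters $c,C$ denote positive constants depending only on $a$ and $b$, and so do the constants implicit in $O(\cdot)$. Put $\lambda_0=\eta_0$. By (H) and the Cauchy–Schwarz inequality, $b^{-2}\le\lambda_n(E)\le1$.

For a function $f$ and a signed measure $\omega$ attached to time $n$, we write $\|f\|$ and $\|\omega\|$ for the norms of $f$ and $d\omega/d\lambda_n$ in the separable Hilbert space $L^2(\lambda_n)$. The total mass of $|\omega|$ is $\|\omega\|_{\rm tv}$.

Let $\mathcal C_n$ be the closed convex set of probability measures $\mu\ge\lambda_n$ with $\|\mu\|\le b$. It contains $\eta_n$ and the range of $\Phi_n$. Write $\operatorname{Ent}$ for relative entropy, which is bounded by the $\chi^2$ divergence. For $\mu,\nu\in\mathcal C_n$ we have

$$|\omega(f)|\le\|\omega\|\|f\|,\quad \|f\|^2\le\mu(f^2),\quad \|\omega\|_{\rm tv}\le\|\omega\|,\quad \operatorname{Ent}(\mu|\nu)\le\|\mu-\nu\|^2 .\tag{3}$$

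Also $\|\omega K_n\|\le b\|\omega\|_{\rm tv}$ for every finite signed measure $\omega$.

Any two probability measures satisfy [17, Section 2.4]

$$\|P-Q\|_{\rm tv}\le2-e^{-\operatorname{Ent}(P|Q)},\qquad \int(\sqrt{dP}-\sqrt{dQ})^2\le\operatorname{Ent}(P|Q).\tag{4}$$

The second inequality gives, for Hilbert-valued $F$ and for $f\ge0$,

$$\|P(F)-Q(F)\|^2\le2\operatorname{Ent}(P|Q)\,(P+Q)(\|F\|^2),\qquad P(f)\le2Q(f)+2\operatorname{Ent}(P|Q)\sup f.\tag{5}$$

2.2. *The nonlinear flow.* Introduce the signed kernels

$$D_n(x,\cdot)=\frac{G_n(x)}{\eta_{n-1}(G_n)}\big(K_n(x,\cdot)-\eta_n\big).$$

They satisfy $D_n1=0$, $\eta_{n-1}D_n=0$ and

$$\Phi_n(\nu)-\eta_n=\frac{\eta_{n-1}(G_n)}{\nu(G_n)}\,(\nu-\eta_{n-1})D_n.\tag{6}$$

Put $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$ and $D_{p,n}=D_{p+1}\cdots D_n$. Both are the identity when $p=n$.

**LEMMA 2.1.** *There is $\rho\in(0,1)$, depending only on $a$ and $b$, such that for $p<n$ and all probability measures $\nu,\nu'$,*

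$$\|\Phi_{p,n}(\nu)-\Phi_{p,n}(\nu')\|\le C\rho^{n-p}\|\nu-\nu'\|_{\rm tv},\qquad \|D_{p,n}f\|_\infty\le C\rho^{n-p}\|f\|.\tag{7}$$

PROOF. Define $H_n=1$, $H_{q-1}=G_qK_qH_q$ and $R_q=\sup H_q/\inf H_q$. For any $x,x'$,

$$K_qH_q(x)\le b\,\lambda_q(H_q^2)^{1/2}\le b\big(\sup H_q\cdot K_qH_q(x')\big)^{1/2}\le bR_q^{1/2}K_qH_q(x').$$

Hence $R_{q-1}\le abR_q^{1/2}$, and $R_q\le R:=(ab)^2$ by backward induction.

The Markov kernel $\widetilde K_q(x,dy)=K_q(x,dy)H_q(y)/K_qH_q(x)$ dominates $\lambda_q/R$. It therefore contracts total variation distances by the factor $\rho=1-1/(2Rb^2)$. Since

$$\Phi_{p,n}(\nu)=\frac{H_p\,\nu}{\nu(H_p)}\widetilde K_{p+1}\cdots\widetilde K_n,$$

the map $\Phi_{p,n}$ is $2R\rho^{n-p}$-Lipschitz in total variation. Apply this to $\Phi_{p,n-1}$ and use $\|\Phi_n(\nu)-\Phi_n(\nu')\|\le2ab\|\nu-\nu'\|_{\rm tv}$. This proves the first bound.

Now take $\nu'=\eta_p$ and $\nu=\eta_p+\epsilon(\delta_x-\eta_p)$, divide by $\epsilon$ and let $\epsilon\to0$. By (6) we obtain $\|D_{p,n}(x,\cdot)\|\le C\rho^{n-p}$, which gives the second bound. □

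2.3. *The system seen from one trajectory.* For $\mu\in\mathcal C_n$, let $z$ have law $\mu^{\otimes N}$ under $\mathbb E_\mu$, and put $\mu'=\Phi_{n+1}(m(z))$. This describes one step of the system. We have

$$\mu'-\Phi_{n+1}(\mu)=\frac{\overline Y}{m(z)(G_{n+1})},\qquad \overline Y=\frac1N\sum_jY^j,\qquad Y^j=G_{n+1}(z^j)\big(K_{n+1}(z^j,\cdot)-\Phi_{n+1}(\mu)\big).\tag{8}$$

The $Y^j$ are independent centered Hilbert-valued variables with $\|Y^j\|\le2ab$. Consequently,

$$\mathbb E_\mu\big(\|\mu'-\Phi_{n+1}(\mu)\|^2\,\big|\,z^1\big)\le C/N,\qquad \|\mathbb E_\mu(\mu'|z^1)-\Phi_{n+1}(\mu)\|\le C/N.\tag{9}$$

For the second bound, replace the denominator in (8) by $\mu(G_{n+1})$. This costs $O(1/N)$ by the Cauchy–Schwarz inequality, and $\mathbb E_\mu(\overline Y|z^1)=Y^1/N$.

If $J$ is a set of at most $s$ indices, the bounded differences inequality applied to $\|\sum_{j\notin J}Y^j\|$ gives

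$$\mathbb E_\mu\big(\exp(\sqrt N\|\overline Y\|)\,\big|\,z^j,\ j\in J\big)\le e^{C(s+1)}.\tag{10}$$

Let $\mathcal G_n=\sigma(\xi^1_0,\dots,\xi^1_n)$. The next lemma shows that the population stays concentrated given one trajectory, however long or atypical that trajectory is.

**LEMMA 2.2.** *For $n\ge0$ and $p\in\{n,n+1\}$, almost surely,*

$$\mathbb E\big(\|\mu_p-\eta_p\|^4\,\big|\,\mathcal G_n\big)\le C/N^2 .$$

PROOF. Let $\zeta_q$ be the variable $\sqrt N\|\overline Y\|$ built from $(\mu,z)=(\mu_q,\xi_q)$. A telescoping sum, (7) and (8) give

$$\sqrt N\|\mu_p-\eta_p\|\le C\sum_{q<p}\rho^{p-q}\zeta_q .$$

It is therefore enough to prove $\mathbb E(\zeta_q^4|\mathcal G_n)^{1/4}\le C(n-q+1)^2$ for $q\le n$.

Say that a random variable has *type* $(q,s)$ if it is a finite sum of nonnegative terms, each a function of $\xi^1_0,\dots,\xi^1_{q-1}$ and of $(\xi_q^j)_{j\in J}$ for some deterministic set $J$ with $|J|\le s$. We have

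$$a^{-1}m(\xi_{q-1})K_q\le\mu_q\le a\,m(\xi_{q-1})K_q .$$

Integrating $s$ particles against $m(\xi_{q-1})K_q$ yields an average of functions of at most $s$ particles of generation $q-1$. So the conditional expectation given $\mathcal F_{q-1}$ of a variable of type $(q,s)$ is within a factor $a^s$ of a variable of type $(q-1,s+1)$. The additional particle is $\xi^1_{q-1}$.

Let $F\ge0$ be bounded and $\mathcal G_n$-measurable. It has type $(n,1)$. With $s=n-q+1$, it follows that $\mathbb E(F|\mathcal F_q)$ is within a factor $a^{s^2}$ of a variable $F'$ of type $(q,s)$. Applying (10) to each term of $F'$, we get

$$\mathbb E(Fe^{\zeta_q})\le a^{s^2}\mathbb E(F'e^{\zeta_q})\le a^{s^2}e^{C(s+1)}\mathbb EF'\le e^{Cs^2}\mathbb EF .$$

Thus $\mathbb E(e^{\zeta_q-Cs^2}|\mathcal G_n)\le1$. The claim follows from $(y^+)^4\le24e^y$. □

Write $x_{<n}=(x_0,\dots,x_{n-1})$. Under $P_N$, the conditional law of $x_n$ given $x_{<n}$ is

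$$\pi_n(x_{<n})=\mathbb E(\mu_n\,|\,\xi^1_{<n}=x_{<n}).$$

By Lemma 2.2 we may choose a version such that, everywhere,

$$\pi_n\in\mathcal C_n,\qquad\|\pi_n-\eta_n\|\le CN^{-1/2}.\tag{11}$$

## 3. Central limit theorem for the empirical measures on the infinite path space.

3.1. *The covariance.* Let $\varphi\in L^2(P_N)$. In this section, $\operatorname{Var}\varphi$ and the norms $\|\cdot\|_p$ of functions of the path refer to $P_N$. Put

$$\varphi_n=P_N(\varphi\,|\,x_{<n}),\qquad d_n=\varphi_{n+1}-\varphi_n .$$

We regard $d_n(x_{<n},\cdot)$ as a random element of $L^2(\lambda_n)$ and denote its mean by $\bar d_n$. Define the deterministic functions $f_n=\sum_{p>n}D_{n,p}\bar d_p$. By (3), (7) and Young's convolution inequality,

$$\sum_nP_N\big(\|d_n(x_{<n},\cdot)\|^2\big)\le\operatorname{Var}\varphi,\qquad \sum_n\|f_n\|_\infty^2\le C\sum_n\|\bar d_n\|^2\le C\operatorname{Var}\varphi .\tag{12}$$

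Finally, set

$$\psi_n=d_n+f_n(x_n)-\pi_n(f_n),\qquad \sigma_N^2(\varphi)=\sum_n\|\psi_n\|_2^2.\tag{13}$$

The same construction with $\eta$ and $\eta_n$ in place of $P_N$ and $\pi_n$ defines $\sigma^2(\varphi)$ for $\varphi\in L^2(\eta)$. Let us check that this is the variance of [7]. Under $\eta$ we have $\bar d_n(y)=\eta(\varphi|x_n=y)-\eta(\varphi)$. Integrating the kernel of the operator $A_{T,y}$ of [7], one finds that it is the restriction to functions of horizon $T$ of

$$A\varphi(x)=\sum_{n\ge0}(D_{n+1}\bar d_{n+1})(x_n).$$

For $k\ge1$ we have $A^k\varphi=\sum_n(D_{n,n+k}\bar d_{n+k})(x_n)$, so $\|A^k\|\le C\rho^k$ on $L^2(\eta)$. Thus $I-A$ is invertible, and summing its Neumann series gives

$$\sigma(\varphi)=\|(I-A)^{-1}(\varphi-\eta(\varphi))\|_{L^2(\eta)}\le C\|\varphi\|_{L^2(\eta)}.\tag{14}$$

3.2. *Main result.*

**THEOREM 3.1.** *Assume* (H). *The following statements hold for functions on $E^{\mathbb N}$, with no restriction on their horizon.*

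(i) *For every $N\geq1$ and $\varphi\in L^2(P_N)$,*

$$c\operatorname{Var}\varphi\le\sigma_N^2(\varphi)\le C\operatorname{Var}\varphi,\qquad \big|\mathbb E\overline W_N(\varphi)^2-\sigma_N^2(\varphi)\big|\le CN^{-1/2}\operatorname{Var}\varphi .$$

(ii) *If $\varphi\in L^4(P_N)$ and $\operatorname{Var}\varphi\le1$, then*

$$\operatorname{dist}\big(\overline W_N(\varphi),\sigma_N(\varphi)Z\big)\le C\,\frac{1+\|\varphi\|_4^2}{\sqrt N}.$$

*If $\operatorname{Var}\varphi=1$, the Kolmogorov distance between these two variables is at most $C(\|\varphi\|_4^4/N)^{1/5}$.*

(iii) *Let $\varphi^N$ have mean $0$ and variance $1$ under $P_N$. Suppose that, for every $\epsilon>0$,*

$$P_N\big((\varphi^N)^2\,1_{\{|\varphi^N|>\epsilon\sqrt N\}}\big)\longrightarrow0 .$$

*Then $\overline W_N(\varphi^N)/\sigma_N(\varphi^N)$ converges in law to $Z$.*

Functions of horizon $0$ give sums of independent variables. Hence neither the order $N^{-1/2}$ in (ii) nor Lindeberg's condition in (iii) can be improved in general. Since the fields are linear in $\varphi$, the Cramér–Wold device extends our limit theorems to finite-dimensional distributions.

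The proof rests on a martingale approximation, which is established in Section 3.3. A superscript $i$ on a function of the path means evaluation at $\xi^i$. For an $\mathcal F_n$-measurable $X$, put $\Delta_nX=X-\mathbb E(X|\mathcal F_{n-1})$.

**LEMMA 3.2.** *Let $\varphi$ be bounded and of finite horizon, and let $M=N^{-1/2}\sum_n\sum_i\Delta_n\psi_n^i$. Then*

$$\mathbb E\overline W_N(\varphi)^2\le C\operatorname{Var}\varphi,\qquad \mathbb E\big(\overline W_N(\varphi)-M\big)^2\le\frac CN\operatorname{Var}\varphi .$$

PROOF OF THEOREM 3.1. The upper bound on $\sigma_N$ follows from (12). For the lower bound, note that the mean $\bar\psi_n$ of $\psi_n(x_{<n},\cdot)$ differs from $\bar d_n+f_n$ by a constant. Hence $f_n=D_{n+1}\bar\psi_{n+1}$, and

$$\|d_n\|_2\le\|\psi_n\|_2+2\|f_n\|_\infty\le\|\psi_n\|_2+C\|\psi_{n+1}\|_2 .$$

Summing the squares gives $\operatorname{Var}\varphi\le C\sigma_N^2$.

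For fixed $N$, both $\overline W_N$ and $\sigma_N$ are continuous on $L^2(P_N)$. By density in $L^2$ and $L^4$, it suffices to prove the rest of (i) and (ii) for bounded $\varphi$ of finite horizon.

*The bracket.* Order the pairs $(n,i)$ lexicographically and reveal one particle at a time. Then $M$ is a martingale. Denote its increments by $X_k$, their conditional variances by $v_k$, and put $\langle M\rangle=\sum_kv_k$. Set

$$\Psi=\sum_n\psi_n^2,\qquad t_n=\pi_n(\psi_n^2),\qquad J^i=\sum_n\mathbb E(\psi_n^i|\mathcal F_{n-1})^2 .$$

Since $\pi_n(\psi_n)=0$, (3) gives $J^i\le\sum_n\|\mu_n-\pi_n^i\|^2t_n^i$. Hence $\mathbb EJ^1\le C\sigma_N^2/N$ by Lemma 2.2 and (11). As $\mathbb EM^2=\sigma_N^2-\mathbb EJ^1$, Lemma 3.2 completes the proof of (i).

Next we have the identity

$$\langle M\rangle-\sigma_N^2=\frac{\overline W_N(\Psi)}{\sqrt N}-\frac1N\sum_{n,i}\Delta_n\big((\psi_n^i)^2\big)-\frac1N\sum_iJ^i .$$

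Each of the three terms has second moment at most $C\|\Psi\|_2^2/N$. For the first, apply Lemma 3.2 to $\Psi$. For the second, use orthogonality and $\sum_n\psi_n^4\le\Psi^2$. For the third, bound the earlier factor $\|\mu_n-\pi_n^1\|$ by $2b$ and apply Lemma 2.2 to the later one:

$$\mathbb E(J^1)^2\le C\sum_{n\le p}\mathbb E\big(t^1_nt^1_p\|\mu_p-\pi^1_p\|^2\big)\le\frac CN\Big\|\sum_nt_n\Big\|_2^2\le\frac CN\|\Psi\|_2^2 .$$

The last step holds because $\|\sum t_n\|_2^2\le2\sum_{n\le p}P_N(t_n\psi_p^2)\le2\|\sum t_n\|_2\|\Psi\|_2$.

Burkholder's inequality $\|\sum d_n^2\|_2\le C\|\varphi\|_4^2$ and (12) give $\|\Psi\|_2\le C\|\varphi\|_4^2$. Also $\sum_nP_N(|\psi_n|^3)\le P_N(\Psi^{3/2})\le\sigma_N\|\Psi\|_2$. When $\operatorname{Var}\varphi\le1$, we conclude that

$$\mathbb E(\langle M\rangle-\sigma_N^2)^2+\sum_k\mathbb EX_k^4\le\frac{C\|\varphi\|_4^4}N,\qquad \sum_k\mathbb E|X_k|^3\le\frac{C\|\varphi\|_4^2}{\sqrt N}.\tag{15}$$

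*Normal approximation.* We use Lindeberg's replacement argument. Let $h$ be as in the definition of dist, and put

$$h_s(x)=\mathbb Eh(x+\sqrt{s^+}Z),\qquad M_k=X_1+\dots+X_k,\qquad s_k=\sigma_N^2-v_1-\dots-v_k .$$

The variables $s_k$ and $v'_k=s_{k-1}^+-s_k^+\in[0,v_k]$ are predictable. The function $h_{s_{k-1}}$ is the convolution of $h_{s_k}$ with a centered Gaussian law of variance $v'_k$. Taylor's formula at $M_{k-1}$ therefore gives

$$|\mathbb Eh_{s_k}(M_k)-\mathbb Eh_{s_{k-1}}(M_{k-1})|\le\tfrac12\mathbb E(v_k-v_k')+C\,\mathbb E|X_k|^3 .$$

Now $\sum_k(v_k-v'_k)=(\langle M\rangle-\sigma_N^2)^+$ and $\|h_s-h\|_\infty\le s^+/2$. Summing over $k$, we get

$$\operatorname{dist}(M,\sigma_NZ)\le\tfrac12\mathbb E|\langle M\rangle-\sigma_N^2|+C\sum_k\mathbb E|X_k|^3 .$$

Together with (15) and Lemma 3.2, this proves the first bound in (ii).

For the second bound we use the Heyde–Brown inequality, in the form given in [13]. It states that the Kolmogorov distance between a finite sum $M$ of martingale differences $X_k$ and $Z$ is at most a universal constant times

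$$\Big(\sum_k\mathbb EX_k^4+\mathbb E(\langle M\rangle-1)^2\Big)^{1/5}.$$

Apply it to $M/\sigma_N$, using (15) and $\sigma_N\ge c$. Passing from $M$ to $\overline W_N$ costs $CN^{-1/3}$, by Lemma 3.2 and Chebyshev's inequality at level $N^{-1/3}$. This proves (ii).

For (iii), choose $\epsilon_N\to0$ so slowly that $\tilde\varphi^N=\varphi^N1_{\{|\varphi^N|\le\epsilon_N\sqrt N\}}$ satisfies $\|\varphi^N-\tilde\varphi^N\|_2\to0$. Then $\|\tilde\varphi^N\|_4^2\le\epsilon_N\sqrt N$. Apply (ii) to $\tilde\varphi^N$ and (i) to the difference. □

3.3. *Proof of the martingale approximation.* The conditional expectation of $\varphi(\xi^1)$ given $\mathcal F_{n-1}$ is a function of $\xi^1_{<n}$ and $\mu_n$. We shall show that it is nearly affine in $\mu_n$.

We first construct a Lyapunov function. For $\mu\in\mathcal C_n$, put

$$w_n(\mu)=\sup_{p\ge n}\rho^{-(p-n)}\|\Phi_{n,p}(\mu)-\eta_p\|,\qquad U_n=w_n\,e^{w_n/(1-\rho)},\qquad V_n=NU_n^2 .$$

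By (7), $w_n$ and $U_n$ are bounded by $C$ and are $C$-Lipschitz. Moreover $w_{n+1}(\Phi_{n+1}(\mu))\le\rho\,w_n(\mu)$. Hence

$$\|\mu-\eta_n\|\le w_n(\mu)\le U_n(\mu)\le C\|\mu-\eta_n\|,\qquad U_{n+1}(\Phi_{n+1}(\mu))\le\rho\,e^{-w_n(\mu)}U_n(\mu).\tag{16}$$

The factor $e^{-w_n}$ will compensate for a change in the law of the first particle. For $\gamma>0$ and $g:\mathcal C_n\to\mathbb R$, define, as in [14],

$$[g]_n=\sup_{\mu,\nu\in\mathcal C_n}\frac{|g(\mu)-g(\nu)|}{2+\gamma V_n(\mu)+\gamma V_n(\nu)} .$$

**LEMMA 3.3.** *There are $\gamma\in(0,1]$, $\theta<1$ and $N_0$, depending only on $a$ and $b$, such that the following holds for $N\ge N_0$. Let $\pi=\pi_n(x_{<n})$ for some $x_{<n}$. Let $f$ be measurable on $E\times\mathcal C_{n+1}$, with*

$$|f(y,\nu)|\le\beta(y)\big(1+\gamma V_{n+1}(\nu)\big),\qquad\beta\in L^2(\pi).$$

*Then $g(\mu)=\mathbb E_\mu f(z^1,\mu')$ satisfies $[g]_n\le\theta\,\pi(\beta^2)^{1/2}$.*

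PROOF. We may assume $\pi(\beta^2)=1$. By (3), (11) and (16),

$$\mu(\beta)\le1+\|\mu-\pi\|\le(1+CN^{-1/2})e^{w_n(\mu)} .$$

By (9), (16) and the Lipschitz property of $U_{n+1}$,

$$\mathbb E_\mu(V_{n+1}(\mu')|z^1)\le\big(\rho e^{-w_n(\mu)}V_n(\mu)^{1/2}+C\big)^2 .$$

Since $\rho^2<\rho$, there is $C_1\ge1$, independent of $\gamma$, such that for large $N$

$$\mathbb E_\mu\big(\beta(z^1)V_{n+1}(\mu')\big)\le\rho V_n(\mu)+C_1.\tag{17}$$

Take $\mu,\nu\in\mathcal C_n$ and put $t=V_n(\mu)+V_n(\nu)$. Write

$$\mu^{\otimes N}-\nu^{\otimes N}=(\mu-\pi)\otimes\mu^{\otimes(N-1)}+\pi\otimes\big(\mu^{\otimes(N-1)}-\nu^{\otimes(N-1)}\big)+(\pi-\nu)\otimes\nu^{\otimes(N-1)} .$$

We have $N\operatorname{Ent}(\mu|\nu)\le2t$ and $\|\mu-\pi\|+\|\nu-\pi\|\le CN^{-1/2}(1+t)$. So (3) and (4) give

$$\int\beta(z^1)\,|\mu^{\otimes N}-\nu^{\otimes N}|(dz)\le2-e^{-2t}+CN^{-1/2}(1+t).$$

Adding the contribution of $\gamma\beta V_{n+1}$, which is bounded by (17), we obtain

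$$|g(\mu)-g(\nu)|\le2+\gamma t-\kappa(t)+CN^{-1/2}(1+t),\qquad \kappa(t)=e^{-2t}+\gamma\big((1-\rho)t-2C_1\big).$$

Choose $t_0=4C_1/(1-\rho)$ and $\gamma=e^{-2t_0}/(4C_1)$. Then $\kappa(t)\ge e^{-2t_0}/2$ for $t\le t_0$, and $\kappa(t)\ge\gamma(1-\rho)t/2$ for $t\ge t_0$. Thus $\kappa(t)\ge c(1+t)$, and the lemma follows for large $N$. □

Fix this value of $\gamma$. Let $\varphi$ be bounded and of horizon $T$. We define $\varphi_n$ and $d_n$ everywhere by integration against the kernels $\pi_p$. For $x=x_{<n}$ and $y\in E$, let $xy$ denote the path $x$ followed by $y$.

Starting from $u_{T+1}=\varphi$ and $\ell_{T+1}=0$, define backwards

$$u_n(x,\mu)=\mathbb E_\mu u_{n+1}(xz^1,\mu'),\qquad \ell_n(x)=d_n(x,\cdot)+D_{n+1}\int\pi_n(x)(dy)\,\ell_{n+1}(xy).$$

Thus $\ell_n(x)\in L^2(\lambda_n)$, and the Markov property gives $\mathbb E(\varphi(\xi^i)|\mathcal F_{n-1})=u_n(\xi^i_{<n},\mu_n)$. Define $r_n$ by

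$$u_n(x,\mu)=\varphi_n(x)+(\mu-\pi_n(x))(\ell_n(x))+r_n(x,\mu),\tag{18}$$

and write $r_n^i=r_n(\xi^i_{<n},\mu_n)$.

**LEMMA 3.4.** *After increasing $N_0$ if necessary, we have for $N\ge N_0$*

$$\sum_n\mathbb E\|\ell_n^1\|^2\le C\operatorname{Var}\varphi,\qquad \sum_n\mathbb E(r_n^1)^2\le\frac C{N^2}\operatorname{Var}\varphi .$$

PROOF. The recursion for $\ell_n$ gives

$$\ell_n=\sum_{p\ge n}D_{n,p}\,P_N\big(d_p(x_{<p},\cdot)\,\big|\,x_{<n}\big).\tag{19}$$

The first bound follows from (7), (12) and Young's inequality.

Let $\beta_n(x)=[r_n(x,\cdot)]_n$ and $c_n(x)=\inf_\mu\{r_n(x,\mu)+\beta_n(x)(1+\gamma V_n(\mu))\}$. These functions are bounded. They are measurable because $r_n(x,\cdot)$ and $V_n$ are continuous on the separable space $\mathcal C_n$. By the definition of the seminorm,

$$|r_n(x,\mu)-c_n(x)|\le\beta_n(x)(1+\gamma V_n(\mu)).\tag{20}$$

Conditioning (18) on $\mathcal G_{n-1}$ shows that $\mathbb E(r_n^1|\mathcal G_{n-1})=0$. Lemma 2.2 gives $\mathbb E(V_n(\mu_n)^2|\mathcal G_{n-1})\le C$. Therefore (20) implies

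$$|c_n|\le C\beta_n\quad P_N\text{-a.s.},\qquad \mathbb E(r_n^1)^2\le C\|\beta_n\|_2^2.\tag{21}$$

It remains to bound $\beta_n$. Fix $n\le T$ and $x=x_{<n}$, and abbreviate $\pi=\pi_n(x)$, $\ell(y)=\ell_{n+1}(xy)$ and $D=D_{n+1}$. Inserting (18) into the recursion for $u_n$ gives

$$r_n(x,\mu)=e(\mu)+\mathbb E_\mu r_{n+1}(xz^1,\mu'),\tag{22}$$

where

$$e(\mu)=\int\mu(dy)\,\big\{\mathbb E_\mu(\mu'|z^1=y)-\pi_{n+1}(xy)\big\}(\ell(y))-\int\pi(dy)\,\{(\mu-\pi)D\}(\ell(y)).$$

Put $\delta=\|\mu-\eta_n\|+N^{-1/2}$. By (6) and (9), in norm,

$$\mathbb E_\mu(\mu'|z^1=y)-\pi_{n+1}(xy)=(\mu-\pi)D+\tau(y)+O(\delta^2).$$

Here $\tau(y)=(\pi-\eta_n)D+\eta_{n+1}-\pi_{n+1}(xy)$ does not depend on $\mu$, and $\|\tau(y)\|\le CN^{-1/2}$ by (11). Hence

$$e(\mu)=\int\pi(dy)\,\tau(y)(\ell(y))+\int(\mu-\pi)(dy)\,\{(\mu-\pi)D+\tau(y)\}(\ell(y))+O(\delta^2)\,\mu(\|\ell\|).$$

The first term is constant in $\mu$. By (3), the other two are at most $C\delta^2\pi(\|\ell\|^2)^{1/2}$ in absolute value. Since $\delta^2\le2(1+V_n(\mu))/N$, we get

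$$[e]_n\le CN^{-1}\pi(\|\ell\|^2)^{1/2}.$$

In the last term of (22), split $r_{n+1}$ into $r_{n+1}-c_{n+1}$ and $c_{n+1}$. By (20), Lemma 3.3 applies to the first part. The second part contributes the function $\mu\mapsto\mu(c_{n+1}(x\,\cdot))$. By (3) and (16), its seminorm is at most $CN^{-1/2}\|c_{n+1}(x\,\cdot)\|$. Using (21), we obtain for $P_N$-almost every $x$

$$\beta_n(x)\le(\theta+CN^{-1/2})\,\pi\big(\beta_{n+1}(x\,\cdot)^2\big)^{1/2}+CN^{-1}\pi(\|\ell\|^2)^{1/2}.$$

Now $\pi$ is the conditional law of the next coordinate under $P_N$. For large $N$, taking $L^2(P_N)$ norms therefore yields

$$\|\beta_n\|_2\le\tfrac{1+\theta}2\|\beta_{n+1}\|_2+CN^{-1}\big(\mathbb E\|\ell^1_{n+1}\|^2\big)^{1/2}.$$

Since $\beta_{T+1}=0$, Young's inequality gives $\sum_n\|\beta_n\|_2^2\le CN^{-2}\operatorname{Var}\varphi$. We conclude by (21). □

PROOF OF LEMMA 3.2. If $N<N_0$, both bounds follow from $\mathbb E\overline W_N^2\le N\operatorname{Var}\varphi$ and $\mathbb EM^2\le\sigma_N^2\le C\operatorname{Var}\varphi$. Let $N\ge N_0$. By (18), the decomposition of $\overline W_N$ into martingale differences is

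$$\overline W_N(\varphi)=\sum_{n=0}^T\frac1{\sqrt N}\sum_{i=1}^N\Delta_n\Big(d_n^i+(\mu_{n+1}-\pi^i_{n+1})(\ell^i_{n+1})+r^i_{n+1}\Big).\tag{23}$$

The terms of the outer sum are orthogonal, and $\Delta_n$ is a contraction in $L^2$. Given $\mathcal F_{n-1}$, the $d_n^i$ are independent. For the other terms we use Minkowski's inequality in $i$. By Lemmas 2.2 and 3.4,

$$\mathbb E\overline W_N^2\le3\sum_n\Big(\|d_n\|_2^2+N\,\mathbb E\big(\|\mu_{n+1}-\pi^1_{n+1}\|^2\|\ell^1_{n+1}\|^2\big)+N\,\mathbb E(r^1_{n+1})^2\Big)\le C\operatorname{Var}\varphi .$$

This is the first assertion. The same computation shows that the total contribution of the $r^i_{n+1}$ to (23) has second moment at most $CN^{-1}\operatorname{Var}\varphi$.

To treat the middle term of (23), fix $n$ and put

$$\omega=\mu_{n+1}-\Phi_{n+1}(\mu_n),\qquad\Lambda=\frac1N\sum_i\ell^i_{n+1},\qquad L_n=\mathbb E\|\ell^1_{n+1}\|^2 .$$

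By (19), $D_{n+1}\mathbb E\Lambda=f_n$. Therefore

$$\frac1{\sqrt N}\sum_i(\mu_{n+1}-\pi^i_{n+1})(\ell^i_{n+1})=\sqrt N\,(m(\xi_n)-\mu_n)(f_n)+I_1+I_2+I_3+I_4,$$

where

$$\begin{aligned}
I_1&=N^{-1/2}\textstyle\sum_i\big(\Phi_{n+1}(\mu_n)-\pi^i_{n+1}\big)(\ell^i_{n+1}),& I_2&=\sqrt N\,\omega(\Delta_n\Lambda),\\
I_3&=\sqrt N\,\omega\big(\mathbb E(\Lambda|\mathcal F_{n-1})-\mathbb E\Lambda\big),& I_4&=\sqrt N\,\big\{\omega-(m(\xi_n)-\mu_n)D_{n+1}\big\}(\mathbb E\Lambda).
\end{aligned}$$

The terms in $d_n$ and $f_n$ add up to $M$. By orthogonality in $n$ and Lemma 3.4, it suffices to prove $\mathbb E(\Delta_nI_k)^2\le CL_n/N$ for each $k$.

The summands of $I_1$ are independent given $\mathcal F_{n-1}$. Hence, by Lemma 2.2 with $p=n$, (7) and (11),

$$\mathbb E(\Delta_nI_1)^2\le\mathbb E\big(\|\Phi_{n+1}(\mu_n)-\pi^1_{n+1}\|^2\|\ell^1_{n+1}\|^2\big)\le CL_n/N.$$

For $I_2$, (8) gives $I_2^2\le N^{-3}\|\sum_jY^j\|^2\,\|\sum_i\Delta_n\ell^i_{n+1}\|^2$. Given $\mathcal F_{n-1}$, the pairs $(Y^i,\Delta_n\ell^i_{n+1})$ are independent and centered. On expanding the two squared norms, a term has mean zero as soon as some index occurs exactly once. At most $3N^2$ terms remain, each with expectation at most $CL_n$.

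For $I_3$, apply the first assertion of the lemma to the coordinates of $\ell_{n+1}$ in an orthonormal basis, and sum. This gives $\mathbb E\|\Lambda-\mathbb E\Lambda\|^2\le CL_n/N$. The bound follows from $\mathbb E(N\|\omega\|^2|\mathcal F_{n-1})\le C$ and Jensen's inequality.

For $I_4$, write $m=m(\xi_n)$ and $G=G_{n+1}$. From (8) and the definition of $D_{n+1}$,

$$\omega-(m-\mu_n)D_{n+1}=\frac{(\eta_n-m)(G)}{\eta_n(G)}\,\omega+\frac{(m-\mu_n)(G)}{\eta_n(G)}\big(\eta_{n+1}-\Phi_{n+1}(\mu_n)\big).$$

Each of the four factors has $L^4$ norm $O(N^{-1/2})$, by conditional independence, (10) and Lemma 2.2. Thus $\mathbb EI_4^2\le CL_n/N$. □

## 4. Range of validity of the limiting centering and covariance.

4.1. *Growing horizons.*

**THEOREM 4.1.** *Assume* (H), *and let $\sigma$ be given by* (14).

(i) *If $\varphi$ has horizon $T<\infty$ and $|\varphi|\le1$, then*

$$\operatorname{dist}\big(\overline W_N(\varphi),\sigma(\varphi)Z\big)\le C\frac{(T+1)^{1/4}}{\sqrt N},\qquad \operatorname{dist}\big(W_N(\varphi),\sigma(\varphi)Z\big)\le C\sqrt{\frac{T+1}N}.$$

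(ii) *If $\varphi^N$ has horizon $T_N=o(N)$ and the functions $(\varphi^N)^2$ are uniformly integrable under $\eta$, then $\operatorname{dist}(W_N(\varphi^N),\sigma(\varphi^N)Z)\to0$.*

(iii) *If $\varphi$ is bounded and continuous on $E^{\mathbb N}$ for the product topology, then $\overline W_N(\varphi)$ converges in law to $\sigma(\varphi)Z$.*

The theorem of [7] is the case of a constant sequence in (ii). We first compare $P_N$ with $\eta$. Put $\Theta^2=\sum_{n=1}^T\|\pi_n-\eta_n\|^2$ and $\delta^2=P_N(\Theta^2)$.

**LEMMA 4.2.** *For the laws of $(x_0,\dots,x_T)$, we have $\operatorname{Ent}(P_N|\eta)\le\delta^2\le CT/N^2$.*

PROOF. The first inequality follows from (3) and the chain rule for entropy.

Let $X$ be a coordinate of $\mu_n$ in an orthonormal basis, and let $F(\xi^1)=\mathbb E(X|\mathcal G_{n-1})$. Since $X$ is a symmetric function of the exchangeable trajectories, Lemma 3.2 gives

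$$\operatorname{Var}F=\operatorname{Cov}(F(\xi^1),X)=N^{-1/2}\operatorname{Cov}(\overline W_N(F),X)\le C\big(\operatorname{Var}F\cdot\operatorname{Var}X/N\big)^{1/2}.$$

So $\operatorname{Var}F\le C\operatorname{Var}X/N$. Summing over the basis and using Lemma 2.2, we get $\mathbb E\|\pi^1_n-\mathbb E\mu_n\|^2\le C/N^2$.

By (6), (9) and Lemma 2.2,

$$\mathbb E\mu_{n+1}-\eta_{n+1}=(\mathbb E\mu_n-\eta_n)D_{n+1}+O(1/N).$$

Iterating with (7) gives the usual bias bound $\|\mathbb E\mu_n-\eta_n\|\le C/N$. Hence $P_N(\|\pi_n-\eta_n\|^2)\le C/N^2$. □

PROOF OF THEOREM 4.1. (i) Since $\operatorname{dist}\le2$, we may assume $T\le N^2$, so that $\delta\le C$. By (5), $|W_N-\overline W_N|\le C\sqrt N\delta$. Also $\operatorname{dist}(\sigma_NZ,\sigma Z)\le\frac12|\sigma_N^2-\sigma^2|$. In view of Theorem 3.1, it suffices to prove

$$|\sigma_N^2(\varphi)-\sigma^2(\varphi)|\le C\big(N^{-1/2}+\sqrt\delta\big).\tag{24}$$

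We mark with $\circ$ the objects of Section 3.1 built under $\eta$. Expand the square in (13) and replace $\pi_n$ by $\eta_n$, using (11) and (12). This gives

$$\sigma_N^2=\operatorname{Var}_{P_N}\varphi+q(\bar d)+O(N^{-1/2}),\qquad \sigma^2=\operatorname{Var}_\eta\varphi+q(\bar d^{\,\circ}),$$

where $q(\bar d)=\sum_n\eta_n(2\bar d_nf_n+f_n^2)$. By (12), $q$ is a quadratic form of norm at most $C$ on $\bigoplus_nL^2(\lambda_n)$. It is unchanged when constants are added to the $\bar d_n$, since $D_n1=0$ and $\eta_n(f_n)=0$. The two variances differ by $O(\delta)$, by (5). So we need only show that $\bar d-\bar d^{\,\circ}$ has norm $O(\sqrt\delta)$ modulo constants.

Consider the Hilbert-valued function $F(x)=(d_n^\circ(x_{<n},\cdot))_n$, and put $\alpha_n=\pi_n(d_n^\circ)=(\pi_n-\eta_n)(d_n^\circ)$. Then $\eta(F)=\bar d^{\,\circ}$, $\eta(\|F\|^2)\le1$ and $\sum_n|\alpha_n|\le\Theta\|F\|$. The identity

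$$\sum_n(d_n^\circ)^2=\varphi^2-\eta(\varphi)^2-2\sum_n\varphi_n^\circ d_n^\circ$$

gives $P_N(\|F\|^2)\le1+2\delta P_N(\|F\|^2)^{1/2}$. Hence $P_N(\|F\|^2)\le C$ and $\sum_nP_N(|\alpha_n|)\le C\delta$.

Let $\Xi=\sum_n\alpha_n$. We have $P_N(\sum_{p\ge n}\alpha_p|x_{<n})=\varphi_n-\varphi_n^\circ\in[-2,2]$, so that

$$P_N(\Xi^2)\le2\sum_nP_N\Big(\alpha_n\sum_{p\ge n}\alpha_p\Big)\le C\delta .$$

Under $P_N$, the martingale differences of $\varphi-\Xi$ are $d_n^\circ-\alpha_n$. Modulo constants, we therefore have

$$\bar d(\varphi)-\bar d^{\,\circ}(\varphi)=\bar d(\Xi)+P_N(F)-\eta(F).$$

By (12) and (5), the right-hand side has norm at most $C\sqrt\delta$. This proves (24).

(ii) Here $N\delta^2\to0$. Fix $R$ and write $\varphi^N=\varphi'+\varphi''+\varphi'''$, the restrictions of $\varphi^N$ to the sets where $|\varphi^N|\le R$, where $R<|\varphi^N|\le\sqrt N$ and where $|\varphi^N|>\sqrt N$.

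By (5) and uniform integrability, $NP_N(\varphi'''\ne0)\to0$ and $\sqrt N\eta(|\varphi'''|)\to0$. Thus $W_N(\varphi''')\to0$ in probability.

Again by (5), $P_N(\varphi''^2)\le2\eta(\varphi''^2)+2N\delta^2$ and $\sqrt N(P_N-\eta)(\varphi'')\to0$. Theorem 3.1(i) then gives

$$\limsup_N\mathbb EW_N(\varphi'')^2\le C\sup_N\eta\big((\varphi^N)^21_{\{|\varphi^N|>R\}}\big).$$

By (14), the right-hand side also bounds $(\sigma(\varphi^N)-\sigma(\varphi'))^2$. Apply (i) to $\varphi'/R$, then let $R\to\infty$.

(iii) By Lemma 4.2, $P_N\to\eta$ weakly on $E^{\mathbb N}$. Choose a bounded continuous $\varphi'$ of finite horizon with $\eta((\varphi-\varphi')^2)<\epsilon$. Then $P_N((\varphi-\varphi')^2)<\epsilon$ for large $N$. Apply (i) to $\varphi'$, and apply Theorem 3.1(i) and (14) to $\varphi-\varphi'$. Finally let $\epsilon\to0$. □

4.2. *Optimality of the two ranges.* If $K_n(x,\cdot)$ does not depend on $x$, all the particles are independent and $P_N=\eta$. We exclude this situation by the following condition.

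**(ND)** There are $\varepsilon>0$ and measurable functions $\chi_n$ with $|\chi_n|\le1$ such that $\operatorname{Var}_{\eta_{n-1}}(K_n\chi_n)\ge\varepsilon$ for all $n\ge2$.

In this subsection the constants may also depend on $\varepsilon$.

**THEOREM 4.3.** *Assume* (H) *and* (ND). *There are $c>0$ and an integer $B$ such that the following holds for $N\ge B$.*

(i) *If $T\ge B$, there is $\varphi$ of horizon $T$, with $|\varphi|\le1$, such that*

$$\operatorname{dist}(W_N(\varphi),sZ)\ge c\min\big(1,\sqrt{T/N}\big)\qquad\text{for all }s\ge0 .$$

(ii) *If $T\ge BN^2$, there is $\varphi$ of horizon $T$, with $|\varphi|\le1$, such that*

$$\operatorname{dist}(\overline W_N(\varphi)+s,\sigma(\varphi)Z)\ge c\qquad\text{for all }s\in\mathbb R.$$

PROOF. For $T\ge2$, set

$$S_T(x)=T^{-1/2}\sum_{n=2}^T(D_n\chi_n)(x_{n-1})\,\big(\chi_n(x_n)-\eta_n(\chi_n)\big).$$

Under $\eta$, this is a sum of martingale differences bounded by $CT^{-1/2}$, so it is centered and bounded in $L^4$. Under $P_N$, it is such a sum plus a drift bounded by $C\Theta$.

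By exchangeability and (6), the mean of the $n$th summand under $P_N$ is

$$\mathbb E\Big(\frac{\eta_{n-1}(G_n)}{m(\xi_{n-1})(G_n)}\,\big\{m(\xi_{n-1})(D_n\chi_n)\big\}^2\Big)\ge\frac{\mathbb E\operatorname{Var}_{\mu_{n-1}}(D_n\chi_n)}{aN}\ge\frac{\varepsilon a^{-2}-CN^{-1/2}}{aN}.$$

The last step uses (ND) and Lemma 2.2. For large $N$, therefore,

$$P_N(S_T)\ge c\sqrt T/N.\tag{25}$$

(i) It is enough to treat $T\le N$. Then $\Theta\le C$ by (11), so $(P_N+\eta)(S_T^4)\le C$. By (5) and Lemma 4.2,

$$\big|(P_N-\eta)(S_T1_{\{|S_T|>R\}})\big|\le C\sqrt T/(RN).$$

Choose the constant $R$ so that this is at most half of the bound in (25). A suitable multiple $\varphi$ of $S_T1_{\{|S_T|\le R\}}$ then satisfies $|\varphi|\le1$ and $\sqrt N(P_N-\eta)(\varphi)=c_1\sqrt{T/N}$, for a constant $c_1\in(0,1]$. By Theorem 3.1,

$$\mathbb E\sin W_N(\varphi)=e^{-\sigma_N^2(\varphi)/2}\sin\big(c_1\sqrt{T/N}\big)+O(N^{-1/2})\ge c\sqrt{T/N}$$

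once $T$ is large. On the other hand, $\mathbb E\sin(sZ)=0$.

(ii) It is enough to treat $T=BN^2$. By (25) and Lemma 4.2, $P_N(S_{T-1})\ge c\sqrt B$ and $P_N(S_{T-1}^2)\le CB$, with constants independent of $B$. Let $\Gamma=\{S_{T-1}\ge P_N(S_{T-1})/2\}$. The Paley–Zygmund inequality gives $P_N(\Gamma)\ge c$, and Chebyshev's inequality gives $\eta(\Gamma)\le C/B$.

Take $\varphi=1_\Gamma\,\chi_T(x_T)$. For every $\pi\in\mathcal C_T$, (3) gives $\|K_T\chi_T-\pi(\chi_T)\|_\infty^2\le b^2\operatorname{Var}_\pi\chi_T$. Hence $\operatorname{Var}_\pi\chi_T\ge\varepsilon/b^2$. Conditioning on $x_{<T}$, we get $\operatorname{Var}_{P_N}\varphi\ge c$.

Thus $\sigma_N^2(\varphi)\ge c$ by Theorem 3.1(i), whereas $\sigma^2(\varphi)\le C/B$ by (14). By Theorem 3.1(ii),

$$\mathbb E\cos(\overline W_N(\varphi)+s)\le e^{-c/2}+CN^{-1/2},\qquad\mathbb E\cos(\sigma(\varphi)Z)\ge1-C/B .$$

The claim follows on taking $B$ large. □

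## 5. Applications.

EXAMPLE 1. In [7], the likelihoods are bounded above and below at each time, and $K_n(x,dy)=k_n'(x,y)\lambda_n'(dy)$ with $|\log k_n'(x,y)|\le\phi_n(y)$. It is assumed there that $\lambda'_n(e^{p\phi_n})<\infty$ for every $p$. Put $\lambda_n=e^{-\phi_n}\lambda_n'$. Then

$$k_n=k_n'e^{\phi_n}\ge1,\qquad\int k_n(x,y)^2\lambda_n(dy)\le\lambda_n'(e^{3\phi_n}).$$

For a fixed $T$, we may redefine $G_n=1$ and $K_n(x,\cdot)=\eta_0$ for $n>T$, and (H) holds. So Theorem 4.1(ii) contains the theorem of [7]. It needs only the moment $p=3$, and no continuity or Feller property.

The envelope $\phi_n$ is not needed either. On the circle, a density proportional to $1+|x-y|^{-\alpha}$ with $0<\alpha<1/2$ satisfies (H), although it has no finite envelope.

EXAMPLE 2. Let $X_n=F_n(X_{n-1})+Z_n$ in $\mathbb R^d$, with independent standard Gaussian $Z_n$ and $|F_n|\le r$. Example 1 applies with $\lambda_n'$ standard Gaussian and $\phi_n(y)=r|y|+r^2/2$, so $b$ does not depend on time.

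Suppose that the likelihood is $g(y_n-h_n(x))$ with $\sup_n\|h_n\|_\infty<\infty$. If $\log g$ is Lipschitz, as it is for Cauchy or bilateral exponential noise, then (H) holds with the same constants for every observation record. For Gaussian noise it holds for bounded records.

Theorem 3.1 then gives a Gaussian approximation for the number of trajectories lying in any measurable subset of $E^{\mathbb N}$, with an error uniform over all such subsets. First passages, running maxima and occupation times over arbitrary horizons are covered in this way.

EXAMPLE 3. Suppose that (H) holds with $K_n=K$ and $\lambda_n=\lambda$, and that $x\mapsto K(x,\cdot)$ is not $\lambda$-almost everywhere constant. Then $K\chi$ is not $\lambda$-almost everywhere constant for some $\chi$ with $|\chi|\le1$. For $n\ge2$,

$$\operatorname{Var}_{\eta_{n-1}}(K\chi)\ge\inf_{s\in\mathbb R}\lambda\big((K\chi-s)^2\big)>0 .$$

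So (ND) holds, and the critical horizons are of order $N$ and $N^2$. This includes every genetic algorithm on a finite set whose fitness functions are uniformly bounded above and below, and whose mutation matrix is fixed, has positive entries and has two distinct rows.

CONCLUDING REMARKS. By exchangeability, $\mathbb E\overline W_N(\varphi)^2=\operatorname{Var}\varphi+(N-1)\operatorname{Cov}(\varphi(\xi^1),\varphi(\xi^2))$. Theorem 3.1(i) and polarization thus show that, under (H), the maximal correlation between two entire trajectories is $O(1/N)$.

We do not know the optimal rate in the Kolmogorov distance, nor whether the factor $(T+1)^{1/4}$ in Theorem 4.1 is optimal below the critical horizon. Our results do not cover ancestral lines, or trajectories that also record the positions just after selection.
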